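# Order-preserving confidence intervals and the necessity of negative weights in regression

Claude

*Autonomous unpublished manuscript*

## Summary

Empirical likelihood limits built on nonnegative weights preserve order: raising a response never lowers a limit. The local linear smoother gives this up at the boundary. We determine what any method, linear or not, must lose by keeping the property, or by violating it by at most an amount $\kappa$, which for a linear smoother is its total negative weight. All lower bounds are proved for normal errors.

For any design and any convex class of regression functions on which the bias can be bounded, the minimax one-sided limit is found exactly. For a design density bounded above and below on a cube, and two or more bounded derivatives, we obtain the optimal rate at every point. With one covariate, two derivatives and $\kappa\le1$, the boundary rate is $\min(n^{-1/3},n^{-2/5}\kappa^{-1/5})$. At an interior point, an additive model with $d$ twice differentiable components has the rate of dimension $\lceil d/(1+\kappa)\rceil$. Order-preserving intervals that are asymptotically valid for each fixed smooth function must be undersmoothed, more heavily at the boundary. For a linear model with $d\to\infty$ standard normal covariates and $n/d\to\infty$, we find the limiting minimax prediction risk; consistent order-preserving prediction needs $\exp[\{1+o(1)\}d/2]$ observations.

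*Some key words:* Additive model; Boundary effect; Confidence interval; Empirical likelihood; Local linear smoother; Minimax risk; Negative weight; Undersmoothing.

## 1. Introduction

Suppose that responses $Y_i=m(X_i)+\varepsilon_i$ are observed at design points $X_1,\ldots,X_n$, and that a confidence interval for $m(x)$ is wanted at a point $x$ which may lie on the boundary of the design.

Chen & Qin (2000) combined empirical likelihood (Owen, 1988, 1990) with the local linear smoother (Fan, 1993). The former studentises internally and respects the range of the data, while the latter has the same order of accuracy at the boundary as in the interior. Calonico, Cattaneo & Farrell (2022) have since studied the best coverage accuracy of Wald-type local polynomial intervals. Donoho (1994) and Armstrong & Kolesár (2018) give the minimax theory for unrestricted procedures.

The two ingredients conflict. Empirical likelihood respects the range because its limits are increasing functions of every response. At the boundary some local linear weights are negative, and this property is lost.

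Negative weights are a concern in the estimation of conditional distributions (Hall, Wolff & Yao, 1999; Das & Politis, 2020). In causal inference they are variously forbidden, diagnosed or penalised (Abadie, Diamond & Hainmueller, 2010; Ben-Michael, Feller & Rothstein, 2021; Chattopadhyay & Zubizarreta, 2023). It is classical that positive linear approximations have limited accuracy (Korovkin, 1960), and the same holds for monotone difference schemes (Harten, Hyman & Lax, 1976). The statistical work just cited concerns weighted averages. It leaves open whether a nonlinear method can preserve order and still adapt to the boundary, and how much negative influence a given accuracy requires.

In this paper we answer both questions for arbitrary procedures, with lower bounds that hold in any model containing normal errors. Boundary adaptation requires a negative influence that does not vanish as $n$ grows. In particular, Chen & Qin's coverage-optimal interval has length of order $n^{-1/3}$, and at the boundary no order-preserving interval of that length is asymptotically valid, even for straight lines alone. We also find the exact amount of negative influence needed to exploit additivity, and the asymptotic amount needed to exploit linearity with many normal covariates.

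Section 2 defines the negativity of a statistic and evaluates it for empirical likelihood. Finite-sample results are given in § 3, rates throughout the support in § 4 and the necessity of undersmoothing in § 5. Additive and linear models are treated in § 6.

## 2. Empirical likelihood intervals and negativity

Write $\|\cdot\|$ for the Euclidean norm, $a^+=\max(a,0)$, $a^-=\max(-a,0)$ and $g_X=\{g(X_1),\ldots,g(X_n)\}^{\rm T}$. Inequalities between vectors are componentwise.

A statistic is a real Borel function $T$ of $Y=(Y_1,\ldots,Y_n)^{\rm T}$, which may also depend on $x$ and on the design. Its *negativity* is the least $\kappa\in[0,\infty]$ such that

$$T(y+v)\ge T(y)-\kappa\|v\|_\infty\qquad(y\in\mathbb R^n,\ v\ge0).\tag{1}$$

When the design is random, a bound on the negativity is required to hold for every design. We call $T$ *order-preserving* if its negativity is zero, and an interval order-preserving if both its limits are.

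The negativity of $a+w^{\rm T}Y$ is $\kappa(w)=\sum w_i^-$. Property (1) is inherited by maxima and minima. Order-preserving statistics include nearest-neighbour averages, Nadaraya–Watson estimators and local quantiles with nonnegative kernels, and isotonic regression.

Let $w_1,\ldots,w_n$ be weights that add to one and do not depend on $Y$. For a confidence level $\alpha$, let $c_\alpha$ be the $\alpha$-quantile of $\chi_1^2$. Let $\mathcal P$ be the set of probability vectors $p$ with $-2\sum\log(np_i)\le c_\alpha$. The empirical likelihood set consists of those $\theta$ for which $\sum p_iw_i(Y_i-\theta)=0$ for some $p\in\mathcal P$. If $\sum p_iw_i>0$ on $\mathcal P$, it is the interval with limits

$$L_{\rm EL}=\min_{p\in\mathcal P}\frac{\sum p_iw_iY_i}{\sum p_iw_i},\qquad U_{\rm EL}=\max_{p\in\mathcal P}\frac{\sum p_iw_iY_i}{\sum p_iw_i}.\tag{2}$$

**LEMMA 1.** *If $w\ge0$, the empirical likelihood interval is order-preserving. In general there is a constant $C$, depending only on $\alpha$, such that if $C\|w\|<1$ the negativity of each limit lies between $\kappa(w)$ and $\{\kappa(w)+C\|w\|\}/(1-C\|w\|)$.*

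*Proof.* The set $\mathcal P$ does not depend on $Y$, so (2) gives the first claim.

Put $u_i=np_i-1$. Since $\sum u_i=0$, the constraint defining $\mathcal P$ is

$$\sum\{u_i-\log(1+u_i)\}\le c_\alpha/2.\tag{3}$$

This bounds each $u_i$ above. On the resulting range each summand is at least a positive multiple of $u_i^2$, so $\|u\|\le C$. Hence $n\sum p_iw_i\ge1-C\|w\|$ and $n\sum p_iw_i^-\le\kappa(w)+C\|w\|$, and (2) gives the upper bound.

If $v$ is the indicator vector of the negative weights, then $L_{\rm EL}(0)=0$ and $L_{\rm EL}(v)\le w^{\rm T}v=-\kappa(w)$. This gives the lower bound for $L_{\rm EL}$. It holds also for $U_{\rm EL}(y)=-L_{\rm EL}(-y)$. □

*Remark 1.* Consider the local linear weights under the conditions of Chen & Qin (2000). At an interior point they are nonnegative with probability tending to one. At the boundary the negativity of the limits converges in probability to the negative mass of the equivalent kernel, which is $1/3$ for the uniform kernel and $1/4$ for the triangular kernel. For the binary responses $Y=v$ used in the proof, the lower limit is negative. Truncation would return it to $[0,1]$, but would not in general make it order-preserving.

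## 3. Minimax confidence limits

In this section the design is fixed and arbitrary, and $m$ belongs to a class $\mathcal F$. The largest bias of $w^{\rm T}Y$ and the range of its bias are

$$\bar b(w)=\sup_{m\in\mathcal F}\{w^{\rm T}m_X-m(x)\},\qquad D(w)=\sup_{g\in\mathcal F-\mathcal F}\{g(x)-w^{\rm T}g_X\}.$$

We assume the following conditions:

(i) given the design, the $\varepsilon_i$ are independent $N(0,\sigma^2)$, with $\sigma>0$;

(ii) $\mathcal F$ is nonempty and convex, and $D(w)<\infty$ for some $w\ge0$.

For $0\le\kappa<\infty$ and $t>0$, define

$$\omega_\kappa(t)=\inf\{D(w)+t\|w\|:\ \kappa(w)\le\kappa\}.\tag{4}$$

This is the value of a convex programme. It is concave in $t$, and hence continuous, and it lies between $\min(1,t)\,\omega_\kappa(1)$ and $\max(1,t)\,\omega_\kappa(1)$.

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and put $z_\alpha=\Phi^{-1}(\alpha)$. The next lemma is the source of the lower bounds in this section and in §§ 4 and 5. It compares two regression functions that the data may distinguish easily.

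**LEMMA 2.** *Assume* (i), *and let $T$ have negativity at most $\kappa$. Let $m_0$ and $m_1$ be any functions, and let $v\ge0$ satisfy $\|(m_1-m_0)_X+v\|\le\sigma t$. Then, for every real $c$,*

$${\rm pr}_{m_1}(T>c+\kappa\|v\|_\infty)\le\Phi\big[\Phi^{-1}\{{\rm pr}_{m_0}(T>c)\}+t\big].$$

*Proof.* By (1), the left-hand side is at most the probability that $T>c$ when $Y$ has mean $(m_1)_X+v$. This mean is within $\sigma t$ of $(m_0)_X$, so the Neyman–Pearson lemma gives the result. □

**LEMMA 3.** *Under* (ii), *the infimum in* (4) *is attained, and*

$$\omega_\kappa(t)=\sup\{g(x)-\kappa\|v\|_\infty:\ g\in\mathcal F-\mathcal F,\ v\ge0,\ \|g_X+v\|\le t\}.\tag{5}$$

*Proof.* Call the supremum $S$. If $(g,v)$ is feasible in (5) and $\kappa(w)\le\kappa$, then

$$g(x)\le D(w)+w^{\rm T}(g_X+v)-w^{\rm T}v\le D(w)+t\|w\|+\kappa\|v\|_\infty .$$

Thus $S\le\omega_\kappa(t)<\infty$.

The set

$$\mathcal C=\{(g_X+v,s):\ g\in\mathcal F-\mathcal F,\ v\ge0,\ s\le g(x)-\kappa\|v\|_\infty\}$$

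is convex and contains the origin. It does not meet the open convex set $\{(u,s):\|u\|<t,\ s>S\}$. By separation there is $(w,a)\ne0$, necessarily with $a\ge0$, such that $as-w^{\rm T}u\le aS-t\|w\|$ for all $(u,s)\in\mathcal C$. At the origin, $a=0$ would force $w=0$, so we may take $a=1$. Then

$$g(x)-w^{\rm T}g_X-w^{\rm T}v-\kappa\|v\|_\infty\le S-t\|w\|\qquad(g\in\mathcal F-\mathcal F,\ v\ge0).$$

Taking $v=0$ gives $D(w)+t\|w\|\le S$. Taking $g=0$, and for $v$ an arbitrarily large multiple of the indicator of the negative $w_i$, gives $\kappa(w)\le\kappa$. □

A lower limit $L$ has level $\alpha$ if ${\rm pr}_m\{L\le m(x)\}\ge\alpha$ for all $m\in\mathcal F$, and the level of an interval is defined in the same way. The accuracy of $L$ is measured by the worst-case $\gamma$-quantile of its excess length,

$$e_\gamma(L)=\inf\big[e:\ {\rm pr}_m\{m(x)-L\le e\}\ge\gamma\ \text{ for all }m\in\mathcal F\big].$$

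**THEOREM 1.** *Assume* (i) *and* (ii), *let $\alpha,\gamma\in(\tfrac12,1)$, and allow all statistics of negativity at most $\kappa$.*

(a) *The minimum of $e_\gamma(L)$ over lower limits of level $\alpha$ is exactly $\omega_\kappa\{\sigma(z_\alpha+z_\gamma)\}$. It is attained by $L=w^{\rm T}Y-\bar b(w)-z_\alpha\sigma\|w\|$, where $w$ solves* (4) *at $t=\sigma(z_\alpha+z_\gamma)$.*

(b) *The minimax expected length of intervals of level $\alpha$ lies between $(\alpha-\tfrac12)\,\omega_\kappa(\sigma z_\alpha)$ and $\omega_\kappa(2\sigma z_{(1+\alpha)/2})$.*

(c) *The minimax root mean squared error for estimating $m(x)$ lies between $\omega_\kappa(\sigma)/4$ and $\omega_\kappa(\sigma)$.*

*Proof.* The statistic $w^{\rm T}Y$ is normal with standard deviation $\sigma\|w\|$, and its bias lies in $[\bar b(w)-D(w),\bar b(w)]$. This gives the upper bound in (a). The estimator $w^{\rm T}Y-\bar b(w)+D(w)/2$ gives the upper bound in (c). The interval about it with half-length $D(w)/2+z_{(1+\alpha)/2}\sigma\|w\|$ gives that in (b). In each case $w$ solves (4) at the stated argument.

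For the lower bounds, let $(g,v)$ be feasible in (5) with $\sigma t$ in place of $t$. Write $g=m_1-m_0$ with $m_0,m_1\in\mathcal F$, and put $\Delta=g(x)-\kappa\|v\|_\infty$. If $L$ has level $\alpha$, Lemma 2 with $c=m_0(x)$ gives

$${\rm pr}_{m_1}\{m_1(x)-L<\Delta\}\le\Phi(t-z_\alpha).\tag{6}$$

For $t<z_\alpha+z_\gamma$ the right-hand side is less than $\gamma$, so $e_\gamma(L)\ge\Delta$. Lemma 3 and the continuity of $\omega_\kappa$ prove (a).

For an interval $[L,U]$, take $t=z_\alpha$ in (6). Since ${\rm pr}_{m_1}\{U\ge m_1(x)\}\ge\alpha$, we obtain ${\rm pr}_{m_1}(U-L\ge\Delta)\ge\alpha-\tfrac12$. This proves (b).

For an estimator $T$, use Lemma 2 with $t=1$ and $c=m_0(x)+\Delta/2$. At least one of ${\rm pr}_{m_0}\{T>m_0(x)+\Delta/2\}$ and ${\rm pr}_{m_1}\{T\le m_1(x)-\Delta/2\}$ is then at least $\Phi(-\tfrac12)>\tfrac14$. This proves (c). □

*Remark 2.* With $v=0$, (5) is the modulus of continuity of Donoho (1994), and the unrestricted version of (a) is in Armstrong & Kolesár (2018). The convexity argument follows that work. The new element is the displacement $v$, which turns condition (1) on a nonlinear procedure into the constraint $\kappa(w)\le\kappa$ on a linear one.

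**COROLLARY 1.** *Let $X_i\ge0$ and $x=0$. Let $\mathcal F$ be any convex class of $M$-Lipschitz functions that contains all straight lines with slope in $[-M,M]$. Then $\omega_0(t)$ is the root $\delta$ of $\sum\{(\delta-2MX_i)^+\}^2=t^2$.*

*Proof.* In (5) take $g(y)=\delta-2My$ and $v=g_X^-$, which gives $\omega_0(t)\ge\delta$. In (4) take $w_i\propto(\delta-2MX_i)^+$, adding to one. Then $D(w)\le2M\sum w_iX_i$ and $t\|w\|=\sum w_i(\delta-2MX_i)$, and these two quantities add to $\delta$. □

Thus, for every design and sample size, a minimax order-preserving limit at the boundary gains nothing from the knowledge that a Lipschitz regression function is in fact a straight line.

## 4. Accuracy throughout the support

We now add a condition on the design:

(iii) the $X_i$ are independent, with a common density $f$ on $[0,1]^d$ that is bounded away from zero and infinity.

The quantity $\omega_\kappa(1)$ is then random. We write $\omega_\kappa\asymp r_n$ if both $E\{\omega_\kappa(1)/r_n\}$ and $E\{r_n/\omega_\kappa(1)\}$ are bounded. By Theorem 1, $r_n$ is then the exact order of the minimax excess length, interval length and estimation error, given the design.

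The next lemma reduces the evaluation of $\omega_\kappa$ to the construction of two functions. Its proof uses $f$, but the optimal weights in (4) do not.

**LEMMA 4.** *Assume* (ii) *and* (iii), *and let $0\in\mathcal F$. The following hold with $C$ depending only on the bounds on $f$.*

(a) *If $g\in\mathcal F$ and $g(x)-\kappa\sup g^-\ge\Delta>0$, then*
$$E\{\Delta/\omega_\kappa(1)\}\le1+C\Big\{n\int(g^+)^2\Big\}^{1/2}.$$

(b) *Let $\lambda$ be a function on $[0,1]^d$ with $\int\lambda=1$ and $\int\lambda^-\le\kappa$, and put $\tau=(n^{-1}\int\lambda^2)^{1/2}$. There are weights with $\sum w_i=1$, $\kappa(w)\le\kappa$ and $E\|w\|\le C\tau$ such that, for every function $\psi$ with $|\psi|\le1$,*
$$E\Big|\sum w_i\psi(X_i)-\int\psi\lambda\Big|\le C\tau,\qquad E\sum|w_i\psi(X_i)|\le\int|\psi\lambda|+C\tau .$$

*Proof.* The pair $(g,g_X^-)$, divided by $\max(1,\|g_X^+\|)$, is feasible in (5) at $t=1$. Hence $\Delta/\omega_\kappa(1)\le1+\|g_X^+\|$, which gives (a).

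For (b), put $u_i=\lambda(X_i)/\{nf(X_i)\}$. Computing means and variances gives the three expectation bounds with $u$ in place of $w$. It also gives $E|\sum u_i^\pm-\int\lambda^\pm|\le C\tau$.

Rescale the vectors $u^+$ and $u^-$ to have sums $\int\lambda^+$ and $\int\lambda^-$, replacing a zero vector by a constant vector with the required sum. Let $w$ be their difference. Then $\sum w_i=1$, $\kappa(w)\le\kappa$ and $E\|w-u\|_1\le2C\tau$, so the bounds carry over to $w$. □

For an integer $\beta\ge2$ and $M>0$, let $\mathcal F_\beta$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $1,\ldots,\beta$ are continuous and bounded by $M$. By reflection we may take $x\in[0,\tfrac12]^d$. For $\kappa\in[0,1]$ and $\delta\in(0,1]$, put

$$\eta=\max(\kappa,\delta),\qquad H=(\delta/\eta)^{1/\beta},\qquad s_j=\min(\eta^{1/2}H,\ x_j+\eta H).$$

Each $s_j$ is continuous and nondecreasing in $\delta$, and equals one at $\delta=1$. There is therefore a unique root $\delta=r_n(x,\kappa)$ of

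$$n\delta^2s_1\cdots s_d=1.\tag{7}$$

In the construction below, the $s_j$ are the sides of the main averaging window and $H$ is the distance at which negative weight is placed.

**THEOREM 2.** *Assume* (iii), *and let $\mathcal F=\mathcal F_\beta$. Then $\omega_\kappa\asymp r_n(x,\kappa)$, uniformly in $n\ge1$, $x\in[0,\tfrac12]^d$ and $\kappa\in[0,1]$.*

*Proof.* Let $\delta=r_n(x,\kappa)$, and note that $\eta H^\beta=\delta$ and $\eta H\le s_j\le H\le1$. Constants depend only on $d$, $\beta$, $M$ and the bounds on $f$.

*Lower bound.* Suppose first that $\eta\le(4d)^{-2}$. For $y\in[0,1]$ define

$$\psi_j(y)=\begin{cases}\eta^{-1}\tanh^2\{(y-x_j)/H\}&\text{if }s_j=\eta^{1/2}H,\\ (H/s_j)\tanh\{(y-x_j)/H\}&\text{otherwise.}\end{cases}$$

In the second case $s_j=x_j+\eta H$. In both cases, therefore, $\psi_j(x_j)=0$ and $-1\le\psi_j\le1/\eta$. For $1\le l\le\beta$, the $l$th derivative of $\delta\psi_j$ is bounded by $CH^{\beta-l}\le C$.

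Moreover $\psi_j(y)\ge2d$ whenever $|y-x_j|\ge4ds_j$. This follows from $4ds_j\le H$ and the inequality $\tanh u\ge3u/4$ on $[0,1]$; in the second case such a $y$ must lie to the right of $x_j$.

For a small constant $c>0$, the function

$$g(y)=c\delta\Big\{d+1-\sum_{j=1}^d\psi_j(y_j)\Big\}$$

belongs to $\mathcal F_\beta$. Since $\sup g^-\le cd\delta/\eta$ and $\kappa\le\eta$, we have $g(x)-\kappa\sup g^-\ge c\delta$. Also $g\le c(2d+1)\delta$. If $g(y)>0$, then $\psi_j(y_j)<2d$ for every $j$, and so $|y_j-x_j|<4ds_j$ for every $j$. By (7), $n\int(g^+)^2\le C$, and Lemma 4(a) applies.

If $\eta>(4d)^{-2}$, then $H\le Cs_j$ for all $j$. Let $\chi$ be smooth and supported on $[-1,1]$, with $0\le\chi\le\chi(0)=1$. Lemma 4(a) then applies to $g(y)=c\delta\prod_j\chi\{(y_j-x_j)/H\}$.

*Upper bound.* Fix a small $c\in(0,\tfrac12]$, and let $\lambda_0$ be the uniform density on

$$\{y\in[0,1]^d:\ |y_j-x_j|\le cs_j\text{ for all }j\}.$$

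For a multi-index $\nu$ put $\mu_\nu=\int\{(y-x)/H\}^\nu\lambda_0(y)\,dy$. Under $\lambda_0$ the mean of $y_j-x_j$ is $(cs_j-x_j)^+/2\le c\eta H$, and $|y_j-x_j|\le c\eta^{1/2}H$. Since $\beta\ge2$, it follows that

$$|\mu_\nu|\le c\eta\quad(|\nu|\ge1),\qquad\int\|y-x\|_\infty^\beta\lambda_0(y)\,dy\le\eta H^\beta=\delta .$$

If $\kappa\le\delta$, so that $\eta=\delta$ and $H=1$, take $\lambda=\lambda_0$.

If $\kappa>\delta$, so that $\eta=\kappa$, we cancel the moments. Choose bounded functions $\pi_\nu$, supported on $[0,\tfrac12]^d$, with $\int\pi_\nu(u)u^{\nu'}du=I(\nu=\nu')$ for $0\le|\nu|,|\nu'|<\beta$. Take

$$\lambda(y)=\lambda_0(y)-H^{-d}\sum_{1\le|\nu|<\beta}\mu_\nu\,\pi_\nu\{(y-x)/H\}.$$

The correction is supported in the unit cube and has integral zero. Its $L_1$ norm is at most $Cc\kappa$, where $C$ does not depend on $c$, and we choose $c$ to make this at most $\kappa$.

In both cases $\int\lambda=1$, $\int\lambda^-\le\kappa$ and

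$$\Big|\int(y-x)^\nu\lambda(y)\,dy\Big|\le\delta\quad(1\le|\nu|<\beta),\qquad\int\|y-x\|_\infty^\beta|\lambda(y)|\,dy\le2\delta .$$

Also $|\lambda|\le C/(s_1\cdots s_d)=Cn\delta^2$ and $\int|\lambda|\le2$, so $\tau\le C\delta$. The weights of Lemma 4(b) add to one, and Taylor's theorem gives

$$D(w)\le C\sum_{1\le|\nu|<\beta}\Big|\sum_iw_i(X_i-x)^\nu\Big|+C\sum_i|w_i|\,\|X_i-x\|_\infty^\beta .$$

By Lemma 4(b), $E\{D(w)+\|w\|\}\le C\delta$. □

*Remark 3.* For $d=1$ and $\beta=2$, the setting of the local linear smoother, $r_n(x,\kappa)$ has the order of

$$\max\big[n^{-2/5},\ \min\{n^{-1/3},\ (nx)^{-1/2},\ n^{-2/5}\kappa^{-1/5}\}\big].$$

A procedure can attain the rate $n^{-2/5}$ throughout the support only if its negativity at the boundary stays away from zero. The nonvanishing negativity found in Remark 1 is therefore unavoidable.

*Remark 4.* At a fixed point with exactly $k$ coordinates on the boundary, (7) gives, for large $n$,

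$$r_n(x,\kappa)=\min\Big\{n^{-2/(4+d+k)},\ \big(n\kappa^{(d+k)/2-d/\beta}\big)^{-\beta/(2\beta+d)}\Big\},$$

the second term being omitted when $\kappa=0$. For order-preserving procedures, each boundary face through $x$ costs as much as one extra covariate. Any fixed $\kappa>0$ restores the unrestricted rate of Stone (1980).

## 5. Undersmoothing

Theorem 1 of Chen & Qin (2000) concerns a fixed regression function. It says that, with bandwidth $h$ and $m''(x)\ne0$, their statistic has a $\chi^2_1$ limit if and only if $nh^5\to0$. We now show that a restriction of this kind binds every order-preserving interval, without any requirement of uniformity in $m$.

Fix $x\in[0,1]^d$ with $x_1=\cdots=x_k=0$ and the other coordinates in $(0,1)$, where $0\le k\le d$. Put $r_n=n^{-2/(4+d+k)}$. Probabilities now include the randomness of the design. For the positive result, normality is replaced by the following condition:

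(iv) the pairs $(X_i,Y_i)$ are independent and identically distributed, $f$ is Lipschitz, $m$ has continuous second derivatives, $E(\varepsilon\mid X)=0$, $E(\varepsilon^4\mid X)$ is bounded, and $V(y)=E(\varepsilon^2\mid X=y)$ is continuous and positive at $x$.

**THEOREM 3.** *Assume* (iii), *let $\alpha\in(\tfrac12,1)$, and let $\ell_n\to0$ be a positive sequence.*

(a) *Under* (i), *let $[L_n,U_n]$ be order-preserving. Suppose that, for each fixed polynomial $m$ of degree at most two,*
$$\liminf_{n\to\infty}{\rm pr}_m\{L_n\le m(x)\le U_n\}\ge\alpha,\qquad U_n-L_n=O_p(\ell_n).$$
*Then $\ell_n/r_n\to\infty$. If $k=d$, polynomials of degree at most one suffice.*

(b) *If $\ell_n/r_n\to\infty$, there is an order-preserving empirical likelihood interval which, whenever* (iv) *holds, has coverage tending to $\alpha$ and length $O_p(\ell_n)$.*

*Proof.* For (a), let

$$q(y)=\sum_{j\le k}y_j+\sum_{j>k}(y_j-x_j)^2 .$$

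For real $a$ and positive $A$ and $B$, compare the constant function $m_1=a$ with $m_0=a-Ar_n+Bq$. Their difference is $g=Ar_n-Bq$. The set $\{q<s\}$ has volume at most $Cs^{(d+k)/2}$, so

$$E\|g_X^+\|^2\le CnA^2r_n^2(Ar_n/B)^{(d+k)/2}=CA^2(A/B)^{(d+k)/2}.$$

Given $A$ and $\epsilon>0$, choose $B$, free of $n$, so that $E\|g_X^+\|\le\sigma\epsilon$. Put $\pi_n(a)={\rm pr}_{a+Bq}(L_n>a)$. Apply Lemma 2 with $\kappa=0$ and $v=g_X^-$, use $\Phi'\le1$ and average over the design. This gives

$${\rm pr}_a(L_n>a-Ar_n)\le\pi_n(a-Ar_n)+\epsilon,$$

and hence

$${\rm pr}_a(U_n-L_n<Ar_n)\le{\rm pr}_a(U_n<a)+\pi_n(a-Ar_n)+\epsilon .$$

The argument of $\pi_n$ moves with $n$. We deal with this by integrating over $a$, as in Bahadur's (1964) treatment of superefficiency. We have

$$\int_0^1\pi_n(a-Ar_n)\,da\le\int_0^1\pi_n(a)\,da+Ar_n .$$

For each fixed $a$, both $\pi_n(a)$ and ${\rm pr}_a(U_n<a)$ have upper limit at most $1-\alpha$. By Fatou's lemma, and since $\epsilon$ is arbitrary,

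$$\limsup_{n\to\infty}\int_0^1{\rm pr}_a(U_n-L_n<Ar_n)\,da\le2(1-\alpha)<1\qquad(A>0).\tag{8}$$

Suppose that $\ell_n/r_n$ is bounded along a subsequence. For each $a$, the lower limit of the integrand along that subsequence then increases to one as $A\to\infty$. By Fatou's lemma and monotone convergence, this contradicts (8).

For (b), define $s$ by $ns^{(d+k)/2}=\ell_n^{-2}$, so that $s/\ell_n\to0$. In (2), give equal weights to the $N$ design points in the box

$$\{y:\ y_j\le s\ (j\le k),\ |y_j-x_j|\le s^{1/2}\ (j>k)\},$$

and zero weight to the others. If $N=0$, set both limits to zero. By Lemma 1 the interval is order-preserving. Maximising the likelihood over the probabilities outside the box shows that it is the ordinary empirical likelihood interval for the mean of these $N$ responses.

The rest is a standard argument (Owen, 1990), which we include for completeness. The quantity $N\ell_n^2$ converges in probability to a positive constant. Given $N$, the responses in the box are independent and identically distributed. By (iv) and the symmetry of the box in its last $d-k$ coordinates, their mean is $m(x)+O(s)$. Their variance tends to $V(x)$ and their fourth moment is bounded.

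Let $\bar Y$ be their mean, and put $S^2=N^{-1}\sum(Y_i-\bar Y)^2$ and $e_i=(Y_i-\bar Y)/(N^{1/2}S)$. Then $\sum e_i=0$, $\sum e_i^2=1$ and $\max|e_i|=o_p(1)$. Also

$$U_{\rm EL}=\bar Y+N^{-1/2}S\max_u\sum u_ie_i,$$

where the maximum is over $u\in(-1,\infty)^N$ satisfying (3) and $\sum u_i=0$.

For fixed $0<t<c_\alpha^{1/2}$, the vector $u=te$ is feasible with probability tending to one. In the other direction, we have

$$zu\le\{u-\log(1+u)\}+\{-z-\log(1-z)\}\qquad(u>-1,\ z<1).$$

Summing this with $z=c_\alpha^{1/2}e_i$ gives $c_\alpha^{1/2}\sum u_ie_i\le c_\alpha+o_p(1)$ for all feasible $u$. The lower limit is treated in the same way, so the limits are $\bar Y\pm\{c_\alpha^{1/2}+o_p(1)\}N^{-1/2}S$. Since $N^{1/2}s\to0$ in probability, Lyapunov's theorem completes the proof. □

*Remark 5.* For $d=1$ and $\ell_n=(nh)^{-1/2}$, the condition $\ell_n/r_n\to\infty$ is $nh^5\to0$ in the interior and $nh^3\to0$ at the boundary. Chen & Qin (2000, Remark 3) obtain coverage error $O(n^{-2/3})$ everywhere with $h$ of order $n^{-1/3}$. By Theorem 3, no order-preserving interval with that order of length has coverage error tending to zero at the boundary for every straight line.

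## 6. Additive and linear models

Negative weights are also what allows a procedure to exploit structure. Let $\mathcal F_{\rm add}$ consist of the functions $m(y)=\sum_{j=1}^dm_j(y_j)$ whose components have continuous first and second derivatives bounded by $M$. Without restriction, additive functions can be estimated at the univariate rate (Stone, 1985). Under (1), the effective dimension falls from $d$ to one in steps.

**THEOREM 4.** *Assume* (iii), *let $\mathcal F=\mathcal F_{\rm add}$, and fix $x\in(0,1)^d$ and $\kappa\ge0$. Then, as $n\to\infty$,*

$$\omega_\kappa\asymp n^{-2/(4+d_\kappa)},\qquad d_\kappa=\lceil d/(1+\kappa)\rceil .$$

*In particular, the univariate rate $n^{-2/5}$ is attainable if and only if $\kappa\ge d-1$.*

*Proof.* Let $h=n^{-1/(4+d_\kappa)}$, with $n$ so large that the cube $x+[-h,h]^d$ lies in $[0,1]^d$. With $\chi$ as in § 4 and $c$ small, the function

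$$g(y)=ch^2\Big[\sum_{j=1}^d\chi\{(y_j-x_j)/h\}-(d_\kappa-1)\Big]$$

belongs to $\mathcal F_{\rm add}$. It satisfies

$$g(x)-\kappa\sup g^-\ge ch^2\{d-(1+\kappa)(d_\kappa-1)\},$$

and the last factor is positive by the definition of $d_\kappa$. If $g(y)>0$, at least $d_\kappa$ coordinates of $y$ are within $h$ of those of $x$. Hence $n\int(g^+)^2\le Cnh^{4+d_\kappa}=C$, and Lemma 4(a) gives the lower bound.

For the upper bound, let $J$ range over the subsets of $\{1,\ldots,d\}$ of size $d_\kappa$. Let $\lambda_0$ be the average of the uniform densities on the sets $\{y\in[0,1]^d:|y_j-x_j|\le h\ (j\in J)\}$, and put

$$\lambda=(d/d_\kappa)\lambda_0-(d/d_\kappa-1).$$

Then $\int\lambda=1$, $\int\lambda^-\le d/d_\kappa-1\le\kappa$ and $\tau^2\le C/(nh^{d_\kappa})=Ch^4$.

Each $j$ belongs to a fraction $d_\kappa/d$ of the sets $J$. The $j$th marginal of $\lambda$ is therefore exactly the uniform density on $[x_j-h,x_j+h]$. It follows that $|\int m\lambda-m(x)|\le dMh^2$ for $m\in\mathcal F_{\rm add}$.

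Now write $m_j(y)=m_j(0)+\int_0^1m_j'(s)I(y>s)\,ds$. For the weights of Lemma 4(b),

$$\sup_{m\in\mathcal F_{\rm add}}\Big|w^{\rm T}m_X-\int m\lambda\Big|\le M\sum_j\int_0^1\Big|\sum_iw_iI(X_{ij}>s)-\int I(y_j>s)\lambda(y)\,dy\Big|\,ds .$$

The right-hand side has expectation at most $C\tau$. Thus $E\{D(w)+\|w\|\}\le Ch^2$. □

In high dimensions a new point typically lies outside the convex hull of the design unless $n$ is exponentially large; see for example Bárány & Füredi (1988). Almost every point then behaves like a boundary point, and we can find the resulting cost with its exact constant.

Let $X_0,X_1,\ldots,X_n$ be independent $N(0,I_d)$, and let $m(y)=a+b^{\rm T}y$. Define

$$R(\kappa)=\inf_T\ \sup_{a\in\mathbb R,\ \|b\|\le1}E\{T-m(X_0)\}^2,$$

where $T$ may depend on $X_0,\ldots,X_n$ and has negativity at most $\kappa$. When $n/d\to\infty$, the maximum risk of least squares tends to zero, and that of the sample mean $\bar Y$ tends to one.

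**THEOREM 5.** *Assume* (i) *with $\sigma$ fixed, and let $d\to\infty$ and $n/d\to\infty$. For any sequence $\kappa=\kappa_n\ge0$,*

$$R(\kappa)=\{(1-\rho)^+\}^2+o(1),\qquad\rho=(1+2\kappa)\Big\{\frac{2\log(n/d)}{d}\Big\}^{1/2}.$$

The proof uses a second reduction to linear statistics, based on the normal integration-by-parts identity (Stein, 1981).

**LEMMA 5.** *Let $(Y,\xi)$ be jointly normal with mean zero, and let $\Sigma={\rm var}(Y)$ be nonsingular. Let $T$ have negativity at most $\kappa$, with $E\{T(Y)^2\}<\infty$. Then $w=\Sigma^{-1}E\{YT(Y)\}$ satisfies $\kappa(w)\le\kappa$ and $E(w^{\rm T}Y-\xi)^2\le E\{T(Y)-\xi\}^2$.*

*Proof.* Let $v$ be the indicator of the negative $w_i$. The function

$$s\mapsto E\{T(Y+sv)\}=E\{T(Y)\exp(sv^{\rm T}\Sigma^{-1}Y-\tfrac12s^2v^{\rm T}\Sigma^{-1}v)\}$$

has derivative $v^{\rm T}w=-\kappa(w)$ at zero. By (1), this derivative is at least $-\kappa$.

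The residual $T(Y)-w^{\rm T}Y$ is orthogonal to every linear function of $Y$, and to $\xi-E(\xi\mid Y)$. Since $E(\xi\mid Y)$ is linear, the residual is orthogonal to $w^{\rm T}Y-\xi$, and the inequality follows. □

*Proof of Theorem 5.* By passing to subsequences, we may assume that $\min(\rho,1)\to\rho_0$. Put $t=\{2\log(n/d)\}^{1/2}$, which tends to infinity. The variables $G_i=X_i^{\rm T}X_0/\|X_0\|$ are independent $N(0,1)$ and are independent of $X_0$.

*Lower bound.* We may assume that $\rho_0<1$. Let $T$ have maximum risk $R$. Put $\Delta=\|X_0-\bar X\|$, where $\bar X=n^{-1}\sum_{i=1}^nX_i$, and let $T'$ be $T$ truncated to $[\bar Y-\Delta,\bar Y+\Delta]$. Then $T'$ also satisfies (1).

If $\|b\|\le1$, this interval contains $m(X_0)+\bar\varepsilon$, so $|T'-m(X_0)|\le|T-m(X_0)|+2|\bar\varepsilon|$. For every $b$ we have $|T'-m(X_0)|\le(1+\|b\|)\Delta+|\bar\varepsilon|$.

Fix $\theta\in(0,1)$, and give $a$ and $b$ independent priors $N(0,d)$ and $N(0,\theta I_d/d)$. The prior probability that $\|b\|>1$ is exponentially small in $d$, while $E\Delta^2\le2d$. The Bayes risk of $T'$ is therefore at most $(R^{1/2}+2\sigma n^{-1/2})^2+o(1)$.

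By Lemma 5, the Bayes risk of $T'$ given $X_0,\ldots,X_n$ is at least

$$d\Big(\sum w_i-1\Big)^2+\frac\theta d\Big\|\sum w_iX_i-X_0\Big\|^2+\sigma^2\|w\|^2\tag{9}$$

for some $w$ with $\kappa(w)\le\kappa$. If (9) is at most one, then $\|w\|\le1/\sigma$ and $\|w\|_1\le1+d^{-1/2}+2\kappa$. In that case

$$\sum w_iG_i\le t\|w\|_1+\sigma^{-1}\Big[\sum\{(|G_i|-t)^+\}^2\Big]^{1/2}.$$

The sum in square brackets has expectation at most $4n\phi(t)/t^3=o(d)$. Projecting on the direction of $X_0$, we obtain

$$\Big\|\sum w_iX_i-X_0\Big\|\ge\|X_0\|-\sum w_iG_i\ge d^{1/2}\{1-\rho_0-o_p(1)\},$$

where the remainder does not depend on $w$. So in every case (9) is at least $\theta(1-\rho_0)^2-o_p(1)$. Since it is nonnegative, the Bayes risk is at least $\theta(1-\rho_0)^2-o(1)$. Letting $\theta\to1$ gives the lower bound.

*Upper bound.* If $\rho>1$, decrease $\kappa$ until $\rho=1$ or $\kappa=0$. This leaves $\min(\rho,1)$ unchanged, and ensures that $(1+2\kappa)^2/d\le\max(d^{-1},t^{-2})\to0$.

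Let $w^0$ put weight $(1+\kappa)/d$ on each of the $d$ largest $G_i$ and $-\kappa/d$ on each of the $d$ smallest. Then $\|w^0\|\to0$. Put $S=\sum w_i^0G_i$. For $\epsilon\in(0,1)$, the numbers of $G_i$ above $(1-\epsilon)t$ and below $-(1-\epsilon)t$ are binomial with means of larger order than $d$. Hence $S\ge\{1-o_p(1)\}\rho d^{1/2}$.

Put $\zeta=\min(1,d^{1/2}/S)$ if $S>0$ and $\zeta=0$ otherwise, and let $w_i=\zeta w_i^0+(1-\zeta)/n$. Then $\sum w_i=1$, $\kappa(w)\le\kappa$ and $\|w\|\le\|w^0\|+n^{-1/2}\to0$. Also

$$\sum w_iG_i=\min(S^+,d^{1/2})+(1-\zeta)\bar G .$$

The vector $\sum w_iX_i-X_0$ is spherically symmetric. Given $X_0$, the components of the $X_i$ orthogonal to $X_0$ are independent of the $G_i$. The risk of $w^{\rm T}Y$ is therefore

$$\frac{\|b\|^2}{d}\Big\{E\Big(\sum w_iG_i-\|X_0\|\Big)^2+(d-1)E\|w\|^2\Big\}+\sigma^2E\|w\|^2 .$$

Since $d^{-1/2}\|X_0\|\to1$ and $\bar G\to0$ in mean square, bounded convergence shows that this is at most $(1-\rho_0)^2+o(1)$, uniformly in $a$ and $\|b\|\le1$. □

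*Remark 6.* In the setting of Theorem 5, if $\log n=o(d)$ then no order-preserving predictor has asymptotically smaller maximum risk than $\bar Y$, which ignores the covariates. Order-preserving prediction can be uniformly consistent if and only if $\liminf(2\log n)/d\ge1$. When $\log n=o(d)$, the least negativity that permits uniform consistency is asymptotic to $[d/\{8\log(n/d)\}]^{1/2}$.
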